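\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ques}[thm]{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sph}{\mathsf{Sph}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Alphabet Reduction for Restricted Isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $q$-ary code can be read as a matrix of $q$th roots of unity. Suppose that this matrix has the restricted isometry property (RIP) of order $L$. We ask what it costs to carry the property over to a fixed alphabet of size $p$ by applying an arbitrary map to each column, and we determine the answer up to constant factors. The number of rows changes by a constant factor if $q$ divides $p$, or if $q=4$ and $p$ is even, where the Gray map is available. In every other case it must grow by a factor $\Theta(L)$, which is also the cost of encoding all possible columns from scratch. The same dichotomy holds if the output only has to be a binary code that is list decodable at all radii up to $1/2-\Theta(1/\sqrt L)$. Both results follow from a rigidity theorem: a map that preserves the RIP at a cost of $o(L)$ is close to an affine map on a large part of its domain.
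\end{abstract}

\section{Introduction}

Let $M$ be a complex $n\times N$ matrix with unit columns. It has the \emph{restricted isometry property} of order $L$ if any $L$ of its columns are nearly orthonormal, in which case sparse vectors $x$ can be recovered stably from $Mx$ \cite{CT}. Random matrices achieve this with $n=O(L\log(N/L))$ rows \cite{BDDW}, which is optimal \cite{FPRU}. The alphabet makes no difference to this bound. One may draw the entries from the $q$th roots of unity for any $q\ge2$.

For explicit constructions and their uses, the alphabet does matter. Cheraghchi \cite{Che} studied reductions between codes and measurement matrices, and showed that the columns of an RIP matrix with entries $\pm1/\sqrt n$ form a binary code that is list decodable at radius $1/2-\eps$ with lists of size $O(1/\eps^2)$, for all $\eps$ down to about $1/\sqrt L$. An optimal matrix gives the optimal rate $\Omega(\eps^2)$, whereas the Gilbert--Varshamov and Johnson bounds give only $\Omega(\eps^4)$. As noted in \cite{Che}, the explicit matrices of Bourgain et al.\ \cite{BDFKK}, the first with $n=o(L^2)$, are made of roots of unity of large prime order, so the reduction does not apply to them. The recent matrices of K\"ummerle and Mixon \cite{KM}, with $n=L^{3/2+o(1)}$, are real but are not given as sign matrices.

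In coding theory one would respond by changing the alphabet. This suggests a question that does not seem to have been considered.

\begin{ques}\label{que}
Is there a map from $q$-ary words of length $n$ to binary words of length $O(n)$ that, applied to each column, turns every RIP matrix into an RIP matrix, or at least into a list-decodable code?
\end{ques}

The map may be arbitrary. This covers concatenation, products of rows along expander walks as in \cite{TaS}, and any fixed linear transformation followed by any quantizer. The embeddings in \cite{Che} also act one column at a time.

For $q=4$ the answer is yes, by the Gray map \cite{HKCSS}. We show that $q=4$ is the only non-binary case with a positive answer. For $q\notin\{2,4\}$, the least possible output length is $\Theta(nL)$. The output thus has $\Omega(L^2)$ rows however good the input is. Theorem~\ref{thm:main} settles the problem for every fixed output alphabet, and Theorem~\ref{thm:ld} settles it for list decoding, including the dependence on the list size. These results concern maps that work for all RIP inputs. They do not rule out a conversion tailored to one particular matrix.

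The main step is Theorem~\ref{thm:rigid}, which says that a cheap RIP-preserving map is approximately affine on a large set. It is related in spirit to Uhlhorn's theorem \cite{Uhl}, by which a bijection of the lines of a Hilbert space of dimension at least three that preserves orthogonality in both directions is induced by a unitary or antiunitary operator. In our setting orthogonality is approximate and the dimension may grow, and rigidity persists until the dimension has grown by a factor of order $L$.

Two other lines of work are close to ours. Binary embeddings \cite{PV} send vectors to sign patterns while preserving pairwise distances up to an additive error, which does not give control of $L$ vectors jointly unless the error is of order $1/L$. Cheraghchi, Guruswami and Velingker \cite{CGV} derive $q$-ary list decodability from the RIP of the simplex encoding. That encoding contains all nontrivial characters of the alphabet, while we are given the RIP for only one of them.

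We fix notation below. Section~\ref{sec:red} defines reductions, states the main theorem and proves its upper bounds. The lower bound occupies the next three sections. Section~\ref{sec:means} turns the RIP into an inequality for expectations, Section~\ref{sec:rigid} deduces rigidity from it, and Section~\ref{sec:roots} decides when an affine map can respect the two alphabets. Section~\ref{sec:ld} treats list decoding, and Section~\ref{sec:conc} lists open problems.

\subsection{Notation}

Let $\cR_q$ be the set of $q$th roots of unity and $\zeta:=e^{2\pi i/q}$. Following \cite{Che}, the \emph{spherical embedding} of $a\in\Z_q^n$ is the unit vector
\[
\Sph(a):=(\zeta^{a_1},\ldots,\zeta^{a_n})/\sqrt n\in\CC^n .
\]
The \emph{Gram matrix} of a list of words is the Hermitian Gram matrix of their embeddings. We write $v=v(a)$ for $\Sph(a)$ regarded as a vector in $\R^{2n}$.

The uniform distribution on $\Z_q^n$ is $\mu$. For a distribution $\nu$ on $\Z_q^n$, put
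\[
D(\nu):=\sum_a\nu(a)\ln\frac{\nu(a)}{\mu(a)},\qquad
\Sigma_\nu:=\E_\nu[vv^\top].
\]
Note that $\tr\Sigma_\nu=1$ and $\Sigma_\mu\preceq I/n$. Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The output space $\CC^m$ is treated as a real Hilbert space of dimension $2m$, with
\[
[z,y]:=\frac1m\re\sum_i z_i\bar y_i,\qquad |z|_2^2:=[z,z].
\]
We also use $|z|_1:=\frac1m\sum_i|z_i|$, which is at most $|z|_2$. Throughout, $p,q,L\ge2$ are integers and $0<\delta\le1/2$.

\section{Reductions Between Alphabets}\label{sec:red}

\begin{defn}
A code is \emph{$(L,\alpha)$-RIP} if the Gram matrix $G$ of any $L$ or fewer distinct codewords satisfies $\|G-I\|\le\alpha$. A map $\psi\colon\Z_q^n\to\Z_p^m$ is an \emph{$(L,\delta)$-reduction} if it sends every $(L,\delta)$-RIP code injectively onto a code that is $(L,\alpha)$-RIP for some $\alpha<1$.
\end{defn}

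Allowing any $\alpha<1$ only strengthens the lower bounds. The reductions in this section achieve $\alpha=\delta$.

\begin{defn}
The ordered pair $(q,p)$ is \emph{compatible} if $q$ divides $p$, or if $q=4$ and $p$ is even.
\end{defn}

\begin{thm}\label{thm:main}
For every $p$ and $\delta$ there is a constant $C$ such that the following holds for all $q$, all $L\ge C$ and all $n\ge CL$. The least $m$ for which an $(L,\delta)$-reduction $\Z_q^n\to\Z_p^m$ exists is $\Theta(n)$ if $(q,p)$ is compatible, and $\Theta(nL)$ otherwise. The implied constants depend only on $p$ and $\delta$.
\end{thm}

If $q$ divides $p$, then $\cR_q\subseteq\cR_p$ and $m=n$ suffices. If $q=4$, the Gray map replaces each entry $x+iy\in\cR_4$ by the two signs $x+y$ and $x-y$. This replaces $G$ by $\re G$, and $\|\re G-I\|\le\|G-I\|$. So $m=2n$ suffices for every compatible pair.

For the other pairs we use random codes, in a form that allows a few words to be prescribed.

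\begin{prop}\label{prop:random}
There is an absolute constant $C$ with the following property. Let $N\ge L$ and $n\ge C\delta^{-2}L\ln(eN/L)$. Then every $(L,\delta/2)$-RIP code in $\Z_q^n$ with at most $L$ words, including the empty code, extends to an $(L,\delta)$-RIP code with $N$ words.
\end{prop}

\begin{proof}
This is the standard argument of \cite{BDDW}. Add independent uniform words, and let $M$ be the matrix of embeddings. Then $\|\E[M^*M]-I\|\le\delta/2$. For a fixed unit vector $x$, the entries of $\sqrt n\,Mx$ are $s_i+Y_i$, where $s$ is deterministic, $\|s\|^2\le2n$, and the $Y_i$ are independent, centered and subgaussian with an absolute constant. Apply Hoeffding's inequality to $\sum_i\re(\bar s_iY_i)$ and Bernstein's inequality to $\sum_i|Y_i|^2$. They show that $\|Mx\|^2$ is within $\delta/4$ of its mean except with probability $4e^{-\Omega(\delta^2n)}$. Take a union bound over a $1/4$-net of size at most $9^{2L}$ for each of the $\binom NL$ supports. With positive probability, every $L\times L$ principal submatrix of $M^*M$ is then within $\delta/2$ of its mean.
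\end{proof}

Cut the unit circle into eight equal half-open arcs. The \emph{$t$-pattern} of a word $a$ records which arcs contain $\zeta^{a_1},\ldots,\zeta^{a_t}$.

\begin{prop}\label{prop:pattern}
If $k\le L$ words of an $(L,\delta)$-RIP code in $\Z_q^n$ have the same $t$-pattern, then $k<2n/t$.
\end{prop}

\begin{proof}
The sum of their embeddings has squared norm at least $k^2(t/n)\cos^2(\pi/8)>3k^2t/(4n)$, and at most $3k/2$.
\end{proof}

In particular, the words of an RIP code have distinct $n$-patterns. By Proposition~\ref{prop:random}, there is a $p$-ary $(L,\delta)$-RIP code with $8^n$ words and length $O(nL/\delta^2)$. Assigning one of its words to each pattern gives a reduction, and this proves the upper bounds in Theorem~\ref{thm:main}. This last reduction uses only that the input words are far apart. The content of the theorem is that, for incompatible pairs, nothing more can be extracted from the RIP.

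The lower bounds survive several changes to the model. First, suppose that $\psi$ need only work on codes of one size $N$ allowed by Proposition~\ref{prop:random}, such as the largest. By that proposition it is still an $(L,\delta/2)$-reduction. Second, the map applied to the $j$th of the $N$ columns may depend on $j$, as long as at most $N/L$ different maps are used, since one of them then serves $L$ positions. Third, a map that converts all real RIP matrices with unit columns in $\R^{2n}$ to sign matrices also needs $m=\Omega(nL)$, as one sees by restricting it to the vectors $v(a)$ with $q=3$.

\section{From Reductions to Small Means}\label{sec:means}

We identify a map $\psi\colon\Z_q^n\to\Z_p^m$ with the map $\phi:=\sqrt m\,\Sph\circ\psi$, which takes values in $\cR_p^m$. The lower bounds use only the following property of $\phi$.

\begin{defn}
Let $\Lambda\ge1$. A map $\phi\colon\Z_q^n\to\CC^m$ whose coordinates have modulus at most $1$ is \emph{$(\Lambda,L)$-tame} if, for every distribution $\nu$,
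\[
|\E_\nu\phi|_1^2\le\Lambda\max\{\|\Sigma_\nu\|,1/L\}.
\]
\end{defn}

To see that reductions are tame, we need to find nearly orthonormal words in the support of a distribution. The next lemma is a form of the column selection theorems of Bourgain, Kashin and Tzafriri (see \cite{BT,You}). We include a proof for complex vectors, by the barrier method of \cite{BSS}.

\begin{lem}\label{lem:select}
If $\|\Sigma_\nu\|\le\delta^2/(400l)$, then the support of $\nu$ contains $l$ distinct words whose Gram matrix satisfies $\|G-I\|<\delta$.
\end{lem}

\begin{proof}
Put $\lambda:=\delta^2/(200l)$. Separating real and imaginary parts gives $\E_\nu|\langle\Sph(a),w\rangle|^2\le\lambda\|w\|^2$ for $w\in\CC^n$. Let $h:=\delta/(2l)$ and $t_j:=\delta/2+jh$. We choose the words one at a time so that, after $j$ steps, the $j\times j$ matrix $X:=G-I$ satisfies
\[
\|X\|<t_j,\qquad\sum_\pm\tr(t_jI\pm X)^{-1}\le 8j/\delta .
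\]
This is vacuous for $j=0$. Suppose it holds for some $j<l$, and let $R_\pm:=(t_{j+1}I\pm X)^{-1}$. Since $1/(x-h)\ge1/x+h/x^2$ for $x>h$,
\begin{equation}\label{eq:shift}
\sum_\pm\tr R_\pm+h\sum_\pm\tr R_\pm^2\le8j/\delta .
\end{equation}
Draw a word from $\nu$, and let $g\in\CC^j$ be the column that it adds above the diagonal of $G$. Then $\E[gg^*]\preceq\lambda G\preceq2\lambda I$. By Markov's inequality, some word in the support satisfies
\[
\sum_\pm g^*R_\pm^k\,g\le6\lambda\sum_\pm\tr R_\pm^k
\quad\text{for both }k=1,2 .
\]
Choose it. By \eqref{eq:shift}, $g^*R_\pm g\le48\lambda l/\delta<\delta/4$. So the Schur complements $t_{j+1}-g^*R_\pm g$ exceed $\delta/4$, and the enlarged matrix $X$ has norm less than $t_{j+1}$. The new sum of traces is
\begin{multline*}
\sum_\pm\Big(\tr R_\pm+\frac{1+g^*R_\pm^2g}{t_{j+1}-g^*R_\pm g}\Big)\\
\le\sum_\pm\tr R_\pm+\frac8\delta+\frac{24\lambda}\delta\sum_\pm\tr R_\pm^2 .
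\end{multline*}
As $24\lambda/\delta\le h$, this is at most $8(j+1)/\delta$ by \eqref{eq:shift}. After $l$ steps we have $\|X\|<\delta<1$, which also forces the words to be distinct.
\end{proof}

\begin{lem}\label{lem:tame}
Let $\phi\colon\Z_q^n\to\cR_p^m$ and $B\ge1$. Let $Y$ be $\{\pm1\}^m$ if $p=2$, and the set of all vectors in $\CC^m$ with entries of modulus $1$ otherwise. Suppose that for $l\le L$ there is no $(L,\delta)$-RIP code $\{a^1,\ldots,a^l\}$ and $y\in Y$ with
\[
[\phi(a^j),y]\ge\sqrt{B/l}\quad\text{for all }j.
\]
Then $\phi$ is $(3200B/\delta^2,L)$-tame.
\end{lem}

\begin{proof}
Fix $\nu$ and put $\lambda:=\max\{\|\Sigma_\nu\|,1/L\}$. Choose $y\in Y$ with $[\E_\nu\phi,y]=|\E_\nu\phi|_1$, and let $Z:=[\phi,y]\le1$.

For $\sqrt{B/L}\le t\le1$, let $l:=\lceil B/t^2\rceil$, so that $l\le\min\{L,2B/t^2\}$ and $t\ge\sqrt{B/l}$. Conditioning $\nu$ on an event of probability $\theta>0$ increases $\|\Sigma_\nu\|$ by a factor of at most $1/\theta$. By hypothesis, the conclusion of Lemma~\ref{lem:select} fails for any distribution supported on $\{Z\ge t\}$. Hence
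\[
\nu(Z\ge t)\le\frac{400l\lambda}{\delta^2}\le\frac{t_0^2}{t^2},
\qquad t_0^2:=\frac{800B\lambda}{\delta^2}.
\]
The bound is trivial for $t>1$, and $t_0\ge\sqrt{B/L}$. Therefore $\E_\nu Z\le t_0+\int_{t_0}^\infty t_0^2t^{-2}\,dt=2t_0$.
\end{proof}

Every $(L,\delta)$-reduction satisfies the hypothesis with $B=2$. Indeed, a violation would give $|\sum_j\phi(a^j)|_2^2\ge2l$, contrary to the RIP of the output.

We also need the standard fact that a distribution of small relative entropy puts little weight on any subspace of small dimension.

\begin{prop}\label{prop:entropy}
For every distribution $\nu$ and every orthogonal projection $\Pi$ of rank $r$ on $\R^{2n}$,
\[
\tr(\Pi\Sigma_\nu)\le(4D(\nu)+2r)/n .
\]
In particular, $\|\E_\nu v\|^2\le\|\Sigma_\nu\|\le(4D(\nu)+2)/n$.
\end{prop}

\begin{proof}
Hoeffding's lemma gives $\E_\mu e^{\langle w,v\rangle}\le e^{\|w\|^2/(2n)}$ for $w\in\R^{2n}$. Take $w=\sqrt{n/2}\,\Pi g$ and average over a standard Gaussian $g$. This yields $\E_\mu e^{n\|\Pi v\|^2/4}\le2^{r/2}$. Now apply the inequality $\E_\nu f\le D(\nu)+\ln\E_\mu e^f$.
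\end{proof}

This already handles compatible pairs. Suppose that $\phi$ is $(\Lambda,L)$-tame with values in $\cR_p^m$, and that $L>\Lambda$. Let $\nu$ be uniform on a largest fiber of $\phi$. Then $|\E_\nu\phi|_1=1$ and $D(\nu)\le m\ln p$, so $n\le\Lambda(4m\ln p+2)$. Thus
\begin{equation}\label{eq:easy}
m\ge n/(7\Lambda\ln p).
\end{equation}

\section{From Small Means to Affine Maps}\label{sec:rigid}

A map with values in $\cR_p^m$ is constant on some set of density $e^{-O(m)}$. We now show that a tame map is nearly affine on a set of density $e^{-O(1+m/L)}$. The gain of $L$ in the exponent is the source of the factor $L$ in Theorem~\ref{thm:main}.

\begin{thm}\label{thm:rigid}
Let $\phi\colon\Z_q^n\to\CC^m$ be $(\Lambda,L)$-tame, let $0<\sigma<1$, and assume $n\ge16L\ln(72\Lambda/\sigma^4)$. Then there are a set $A\subseteq\Z_q^n$, a vector $b\in\CC^m$ and a real-linear map $U\colon\R^{2n}\to(\CC^m,|\cdot|_2)$ such that
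\[
\ln\frac1{\mu(A)}\le2+\frac{72\Lambda m}{\sigma^4L},\qquad
\|U\|^2\le\frac{192\Lambda}{\sigma^2},
\]
and $|\phi(a)-b-Uv(a)|_2\le7\sigma$ for every $a\in A$.
\end{thm}

We make the mean of $\phi$ as large as possible, paying for entropy and keeping $\Sigma_\nu$ below $I/L$ with a barrier. Tameness limits the gain, so the optimum has small relative entropy. At the optimum, any sizable fluctuation of $\phi$ that the barrier does not detect could be used to increase the mean further. So $\phi$ is nearly determined by the quadratic functions of $v$ that the barrier detects, and these become affine once a few linear functions of $v$ are fixed. Trading entropy for a covariance bound is familiar from measure decompositions such as Eldan's \cite{Eld}. Here we must also control the second moment of the input throughout.

\begin{proof}
Put $\eta:=\sqrt{\Lambda/L}$, $\tau:=\eta/\sigma^2$ and $\beta:=4m/\sigma^2$. For $z\in\CC$, let $h(z):=|z|^2$ if $|z|\le\tau$, and $h(z):=2\tau|z|-\tau^2$ otherwise. This function is convex and $2\tau$-Lipschitz. On the convex set $\mathcal K$ of distributions with $\|\Sigma_\nu\|<1/L$, define
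\begin{align*}
H(\nu)&:=\frac1m\sum_{i=1}^m h(\E_\nu\phi_i),\\
F(\nu)&:=H(\nu)-\frac{D(\nu)}\beta+\frac{2\sigma^2}{L^2}\ln\det(I-L\Sigma_\nu).
\end{align*}
The set $\mathcal K$ contains $\mu$. The function $F$ is continuous and tends to $-\infty$ as $\|\Sigma_\nu\|\to1/L$, so it attains its maximum. From now on $\nu$ is a maximizer. Let
\[
S:=(I-L\Sigma_\nu)^{-1},\qquad\xi(a):=S^{1/2}v(a).
\]

\emph{Step 1: the value at the maximum.}
By tameness, the mean of $\phi$ under any distribution in $\mathcal K$ has $|\cdot|_1$-norm at most $\eta$. Hence $0\le H\le2\tau\eta=2\Lambda/(\sigma^2L)$ on $\mathcal K$. The last term of $F$ is never positive. Since $L\Sigma_\mu\preceq I/2$ has trace $L$, we have $\ln\det(I-L\Sigma_\mu)\ge-2L$. Thus $F(\nu)\ge F(\mu)\ge-4\sigma^2/L$, and
\begin{equation}\label{eq:D}
D(\nu)\le\beta\Big(\frac{2\Lambda}{\sigma^2L}+\frac{4\sigma^2}L\Big)
\le\frac{24\Lambda m}{\sigma^4L}.
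\end{equation}

\emph{Step 2: the first-order condition.}
Move from $\nu$ to $(1-t)\nu+t\mu$ for small $t>0$. This decreases $H$ by at most $4\tau\eta t$. It does not increase $D$, which is convex and vanishes at $\mu$. The last term of $F$ has derivative $(2\sigma^2/L)\tr(S(\Sigma_\nu-\Sigma_\mu))$ at $t=0$. Maximality therefore gives
\[
\tr(S\Sigma_\nu)-\tr(S\Sigma_\mu)\le2\Lambda/\sigma^4 .
\]
Now $S=I+LS\Sigma_\nu$ and $S\Sigma_\nu\succeq0$, so $\tr(S\Sigma_\mu)\le1+\frac12\tr(S\Sigma_\nu)$. It follows that
\begin{equation}\label{eq:xi}
\E_\nu\|\xi\|^2=\tr(S\Sigma_\nu)\le6\Lambda/\sigma^4 .
\end{equation}

\emph{Step 3: the second-order condition.}
Obtain $\phi'$ from $\phi$ by replacing with zero each coordinate $i$ for which $|\E_\nu\phi_i|\ge\tau$. At most a fraction $\eta/\tau=\sigma^2$ of the coordinates is affected, so
\begin{equation}\label{eq:drop}
|\phi(a)-\phi'(a)|_2\le\sigma\quad\text{for all }a.
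\end{equation}

Let $\mathcal V$ be the space of real functions in $L^2(\nu)$ with mean zero. For $f\in\mathcal V$ and small $|t|$, the distribution $\nu_t:=(1+tf)\nu$ lies in $\mathcal K$. Hence
\[
F(\nu_t)+F(\nu_{-t})-2F(\nu)\le0 .
\]
We evaluate this second difference term by term. That of $H$ is at least $2t^2|\E_\nu[f\phi']|_2^2$, because $h$ is quadratic near the means of the retained coordinates and convex everywhere. That of $D$ is $t^2\E_\nu f^2+o(t^2)$. With $T:=\E_\nu[fvv^\top]$, that of the log-determinant is $-t^2L^2\tr(STST)+o(t^2)$, and $\tr(STST)=\|\E_\nu[f\xi\xi^\top]\|_F^2$. Dividing by $2t^2$ and letting $t\to0$ gives
\begin{equation}\label{eq:second}
|\E_\nu[f\phi']|_2^2\le\frac{\E_\nu f^2}{2\beta}
+\sigma^2\|\E_\nu[f\xi\xi^\top]\|_F^2 .
\end{equation}

\emph{Step 4: a quadratic approximation.}
We factor \eqref{eq:second} as in Douglas's lemma \cite{Dou}. The inequality says that
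\[
\big(f/\sqrt{2\beta},\ \sigma\E_\nu[f\xi\xi^\top]\big)\mapsto\E_\nu[f\phi']
\]
is a linear contraction on a subspace of $\mathcal V\oplus\R^{2n\times2n}$, where the second summand has the Frobenius norm. Extend it by zero on the orthogonal complement, and let $V$ and $W$ be its restrictions to the two summands. Both are contractions. The function
\[
g(a):=\phi'(a)-\sigma W(\xi(a)\xi(a)^\top)
\]
satisfies $\E_\nu[fg]=Vf/\sqrt{2\beta}$ for all $f\in\mathcal V$. Sum the squared norms over an orthonormal basis of $\mathcal V$. Since $V$ has rank at most $2m$, Parseval's identity gives
\begin{equation}\label{eq:g}
\E_\nu|g-\E_\nu g|_2^2\le\frac{2m}{2\beta}=\frac{\sigma^2}4 .
\end{equation}

Put $\rho^2:=24\Lambda/\sigma^4$. Let $A_0$ be the set of words with $\|\xi\|\le\rho$ and $|g-\E_\nu g|_2\le\sigma$. By \eqref{eq:xi}, \eqref{eq:g} and Markov's inequality, $\nu(A_0)\ge1/2$. The data processing inequality gives $D(\nu)\ge\nu(A_0)\ln(1/\mu(A_0))-\ln2$. So $\mu(A_0)\ge e^{-2D(\nu)-2}$.

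\emph{Step 5: an affine approximation.}
Let $\Pi$ project onto the span of the eigenvectors of $\Sigma_\nu$ with eigenvalue above $1/(2L)$, and let $r$ be its rank. Proposition~\ref{prop:entropy} gives $r/(2L)\le(4D(\nu)+2r)/n$. As $n\ge8L$, this means $r\le16D(\nu)L/n$. The ball of radius $\rho$ in the range of $\Pi$ has a $(1/\rho)$-net of size at most $(3\rho^2)^r$, which is at most $e^{D(\nu)}$ by the assumption on $n$. So there are a vector $z$ with $\|z\|\le\rho$ and a set $A\subseteq A_0$ with
\[
\mu(A)\ge e^{-3D(\nu)-2},\qquad\|\Pi\xi-z\|\le1/\rho\ \text{ on }A .
\]
By \eqref{eq:D}, the set $A$ has the required density.

Let $Q:=(I-\Pi)S^{1/2}$. Then $\|Q\|\le\sqrt2$ and $\xi=\Pi\xi+Qv$. On $A$, the vector $\xi':=z+Qv$ satisfies
\[
\|\xi\xi^\top-\xi'\xi'^\top\|_F\le\|\xi-\xi'\|(\|\xi\|+\|\xi'\|)\le3 .
\]
Moreover, $\|(Qv)(Qv)^\top\|_F\le2$. Define
\begin{align*}
b&:=\E_\nu g+\sigma W(zz^\top),\\
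Ux&:=\sigma W\big(z(Qx)^\top+(Qx)z^\top\big).
\end{align*}
Then $\|U\|^2\le8\sigma^2\rho^2=192\Lambda/\sigma^2$, and on $A$ we have $|\phi'-b-Uv|_2\le\sigma+3\sigma+2\sigma$. Adding \eqref{eq:drop} finishes the proof.
\end{proof}

\section{Affine Maps and Roots of Unity}\label{sec:roots}

So far the output alphabet has played no role in the rigidity argument. It enters through the next lemma, which concerns a single output coordinate. The lemma is a relative of the Friedgut--Kalai--Naor theorem \cite{FKN} that a nearly Boolean linear form essentially depends on one variable.

\begin{lem}\label{lem:one}
There is an absolute constant $c>0$ such that, if $(q,p)$ is not compatible, every real-linear map $Z\colon\R^{2n}\to\CC$ satisfies
\[
\E_\mu\,\dist(Z(v),\cR_p)^2\ge c/p^4 .
\]
\end{lem}

\begin{proof}
Write $Z$ for the random variable $Z(v)$, and $\Delta^2$ for the left-hand side. If $q\in\{2,4\}$, then $p$ is odd and $Z$ has the same distribution as $-Z$. The sets $\cR_p$ and $-\cR_p$ are at distance $2\sin(\pi/(2p))\ge2/p$, so $\Delta\ge1/p$.

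Now let $q\notin\{2,4\}$. We may assume that $\Delta$ is below a small absolute constant. Write $Z=\sum_jZ_j$, where $Z_j=\alpha_jX_j+\beta_j\bar X_j$ and the $X_j$ are independent and uniform on $\cR_q$. By the assumption on $q$, we have $\E X_j=\E X_j^2=\E X_j^4=0$. Put
\[
s_j:=\E|Z_j|^2=|\alpha_j|^2+|\beta_j|^2,\quad
u_j:=\E Z_j^2=2\alpha_j\beta_j .
\]
Since $\big||Z|-1\big|\le\dist(Z,\cR_p)$, the sum $s:=\sum_js_j=\E|Z|^2$ is $1+O(\Delta)$. Also $|Z_j|^2\le2s_j$, so $\E|Z|^6=O(1)$ by Hoeffding's inequality. By Cauchy--Schwarz, the variance $\kappa$ of $|Z|^2$ satisfies
\[
\kappa\le\E(|Z|^2-1)^2\le\Delta\sqrt{\E(|Z|+1)^6}=O(\Delta).
\]

The terms of $|Z|^2=\sum_j|Z_j|^2+2\sum_{j<k}\re(Z_j\bar Z_k)$ are uncorrelated. Adding their variances gives
\[
\kappa=\frac12\sum_j|u_j|^2+\sum_{j\ne k}\big(s_js_k+\re(u_j\bar u_k)\big).
\]
The second sum is nonnegative, so $\sum_j|u_j|^2\le2\kappa$. Since $\sum_{j\ne k}\re(u_j\bar u_k)\ge-\sum_j|u_j|^2$, we also get $\sum_{j\ne k}s_js_k\le2\kappa$.

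Suppose that $s_1$ is the largest $s_j$. Then $s(s-s_1)\le2\kappa$, so $s-s_1=O(\Delta)$. Replacing $X_1$ by $\bar X_1$ if needed, assume $|\alpha_1|\ge|\beta_1|$. Then $|\beta_1|^2\le|u_1|^2/(2s_1)=O(\Delta)$. With $\omega:=\alpha_1/|\alpha_1|$, we conclude that $\E|Z-\omega X_1|^2=O(\Delta)$, and hence
\[
\E\,\dist(\omega X_1,\cR_p)=O(\sqrt\Delta).
\]
On the unit circle, $|1-z^p|\le p\,\dist(z,\cR_p)$. Since $q$ does not divide $p$, we have $\E(\omega X_1)^p=0$. Therefore $1\le O(p\sqrt\Delta)$, as required.
\end{proof}

Theorem~\ref{thm:rigid} describes $\phi$ on the set $A$, while Lemma~\ref{lem:one} concerns a uniformly random word. We connect them by Talagrand's inequality \cite{Tal}, in the following form \cite[Theorem~2.1.13]{Tao}. There are absolute constants $C_0,c_0>0$ such that, if $f\colon\R^{2n}\to\R$ is convex and $\sqrt\Gamma$-Lipschitz, then for all $t>0$,
\begin{equation}\label{eq:tal}
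\mu\big(|f(v)-\E_\mu f(v)|\ge t\big)\le C_0e^{-c_0nt^2/\Gamma}.
\end{equation}

\begin{prop}\label{prop:lower}
There is an absolute constant $C$ with the following property. Suppose that $(q,p)$ is not compatible and that $\phi\colon\Z_q^n\to\cR_p^m$ is $(\Lambda,L)$-tame, where $L\ge Cp^{16}\Lambda$ and $n\ge CL\ln(p\Lambda)$. Then
\[
m\ge\frac{nL}{Cp^{32}\Lambda^2}.
\]
\end{prop}

\begin{proof}
Suppose not. Let $\sigma:=c_1/p^4$. We choose the absolute constants in this order: $c_1$ small, then $\gamma$ small, then $C$ large. Theorem~\ref{thm:rigid} applies and gives $A$, $b$ and $U$. Put
\[
K:=2+\frac{72\Lambda m}{\sigma^4L},\qquad\Gamma:=\frac{192\Lambda}{\sigma^2}.
\]
For large $C$, our assumptions imply $\Lambda/L\le\sigma^2$ and
\begin{equation}\label{eq:small}
\frac{K\Gamma}n=O\Big(\frac\Lambda{\sigma^2n}+\frac{\Lambda^2m}{\sigma^6nL}\Big)\le\gamma\sigma^2 .
\end{equation}

We first show that $b$ is small. Let $\nu$ be uniform on $A$, so that $D(\nu)\le K$. By Proposition~\ref{prop:entropy}, $\|\E_\nu v\|^2\le\|\Sigma_\nu\|\le5K/n$. Then \eqref{eq:small} gives $|U\E_\nu v|_2\le\sigma$, and tameness gives $|\E_\nu\phi|_1\le\sigma$. Averaging the approximation over $A$ yields $|b|_1\le9\sigma$.

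Next, put $w:=b+Uv$ and
\[
f_1:=|w|_2,\qquad f_2:=\max_{y\in\cR_p^m}[w,y].
\]
Both are convex and $\sqrt\Gamma$-Lipschitz functions of $v$. On $A$ we have $f_1\le1+7\sigma$ and $f_2\ge1-7\sigma$. By \eqref{eq:tal} and \eqref{eq:small}, the set where one of them is at least $\sigma$ away from its mean has measure at most $2C_0e^{-c_0K/\gamma}<e^{-K}$. That set cannot contain $A$. Hence $\E_\mu f_1\le1+8\sigma$ and $\E_\mu f_2\ge1-8\sigma$. By \eqref{eq:tal} again, the variance of $f_1$ is $O(\Gamma/n)=O(\sigma^2)$. Therefore
\[
\frac1m\sum_i\E_\mu\dist(w_i,\cR_p)^2=\E_\mu[f_1^2-2f_2+1]=O(\sigma).
\]

So some coordinate $i$ satisfies $\E_\mu\dist(w_i,\cR_p)^2+|b_i|=O(\sigma)$. The real-linear map $Z(v):=(Uv)_i=w_i-b_i$ then has $\E_\mu\dist(Z,\cR_p)^2=O(c_1/p^4)$, with an implied constant independent of $c_1$. This contradicts Lemma~\ref{lem:one} when $c_1$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
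The upper bounds were proved in Section~\ref{sec:red}. By Lemma~\ref{lem:tame} with $B=2$, every $(L,\delta)$-reduction is $(6400/\delta^2,L)$-tame. The lower bounds follow from \eqref{eq:easy} and Proposition~\ref{prop:lower}.
\end{proof}

Since the dependence on $p$ in Proposition~\ref{prop:lower} is polynomial, we also learn how finely the entries must be quantized if the number of rows is to stay $O(n)$. Fix $\delta$ and let $n\ge CL\ln L$. For an incompatible pair, $m=O(n)$ forces $p=\Omega(L^{1/32})$. Conversely, rounding each entry to the nearest element of $\cR_p$ changes any $L$ columns by at most $\pi\sqrt L/p$ in operator norm, so it is an $(L,\delta)$-reduction once $p\ge30\sqrt L$. Thus $\Theta(\log L)$ bits of phase per entry are necessary and sufficient to handle every $q$.

\section{List Decoding and Alphabet Size}\label{sec:ld}

We return to the weaker goal in Question~\ref{que}. The following property is the one that \cite[Lemma~30]{Che} derives, with $B=O(1)$, from the RIP of a sign matrix.

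\begin{defn}
A sequence of words in $\Z_2^m$ is \emph{$B$-list decodable up to $L$} if, for every $l\le L$, each Hamming ball of radius $\frac12(1-\sqrt{B/l})m$ contains fewer than $l$ of its terms.
\end{defn}

This means that the lists at radius $1/2-\eps$ have size $O(B/\eps^2)$ for all $\eps\ge\frac12\sqrt{B/L}$. Repeated words are counted with multiplicity.

\begin{thm}\label{thm:ld}
For every $\delta$ there is a constant $C$ such that the following holds for all $q$, all $B\ge4$, all $L\ge CB$ and all $n\ge CL\ln B$. Let $m$ be the least length for which some map $\Z_q^n\to\Z_2^m$ sends every $(L,\delta)$-RIP code to a sequence that is $B$-list decodable up to $L$. Then
\[
m=\begin{cases}\Theta(n/B)&\text{if }q\in\{2,4\},\\
\Theta(nL/B^2)&\text{otherwise},\end{cases}
\]
with implied constants depending only on $\delta$.
\end{thm}

\begin{proof}
In terms of sign vectors, $z$ lies in the ball of radius $\frac12(1-\sqrt{B/l})m$ around $y$ exactly when $[z,y]\ge\sqrt{B/l}$. So Lemma~\ref{lem:tame} applies, and the map is $(3200B/\delta^2,L)$-tame. The lower bounds follow from \eqref{eq:easy} and Proposition~\ref{prop:lower} with $p=2$.

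For the upper bounds, put $t:=\lceil4n/B\rceil\le n$. If $q\in\{2,4\}$, keep the first $t$ symbols, and apply the Gray map if $q=4$. Suppose that $l\le L$ outputs lie in a ball of the above radius. Then the sum of the $l$ input embeddings has squared norm at least $(t/n)Bl\ge4l$, contrary to the RIP.

For other $q$, put $L':=\lceil Lt/(2n)\rceil$. By Proposition~\ref{prop:random}, there is a binary $(L',1/2)$-RIP code $\C'$ with $8^t$ words and length $O(tL')=O(nL/B^2)$. Index its words by $t$-patterns, and map each input to the word of its pattern. Suppose again that $l\le L$ outputs lie in a ball of the above radius. By Proposition~\ref{prop:pattern}, they include $l':=\lceil lt/(2n)\rceil\le L'$ distinct words of $\C'$. The sum of the embeddings of these words has squared norm at least $l'^2B/l\ge2l'$, contrary to the RIP of $\C'$.
\end{proof}

To express this in terms of rates, let $B$ be constant and $\eps:=\frac12\sqrt{B/L}$. An RIP matrix with $N\ge L^2$ columns has $n=\Omega(L\log N)$ rows \cite{FPRU}. So for $q\notin\{2,4\}$, the output has rate
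\[
\frac{\log N}m=O(1/L^2)=O(\eps^4).
\]
A binary code on the Gilbert--Varshamov bound achieves this rate through its minimum distance alone. For $q\in\{2,4\}$, an optimal input gives rate $\Omega(\eps^2)$. In this sense the reduction of \cite{Che} extends to quaternary matrices and to no other alphabet of roots of unity.

\section{Conclusion}\label{sec:conc}

Inclusion of alphabets and the Gray map account for all cases in which the RIP can be moved, column by column, between alphabets of roots of unity at constant cost. An explicit non-binary RIP matrix can still lead to good binary codes, but the conversion must use some further structure of the matrix or go beyond applying one map to each column.

Three questions remain. First, our proof of Theorem~\ref{thm:ld} uses list decodability at a range of radii, and we do not know whether the largest radius alone forces the same length. Second, the exponent of $p$ in Proposition~\ref{prop:lower} has not been optimized. The rounding example suggests that, for the worst $q$, the true cost is a factor $\Theta(1+L/p^2)$. Third, Theorem~\ref{thm:rigid} is a local statement. For any unit-vector-valued function $\theta$, the map $v\mapsto v\otimes\theta(v)$ preserves the RIP, by the Schur product theorem. It would be interesting to know whether every reduction with $m=o(nL)$ is, on most of its domain, close to such a map followed by a bounded linear operator.

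\begin{thebibliography}{99}

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, 2008.

\bibitem{BSS} J.~Batson, D.~Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.

\bibitem{BDFKK} J.~Bourgain, S.~Dilworth, K.~Ford, S.~Konyagin, and D.~Kutzarova, ``Explicit constructions of RIP matrices and related problems,'' \emph{Duke Math. J.}, vol.~159, 2011.

\bibitem{BT} J.~Bourgain and L.~Tzafriri, ``Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis,'' \emph{Israel J. Math.}, vol.~57, 1987.

\bibitem{CT} E.~Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{Che} M.~Cheraghchi, ``Coding-theoretic methods for sparse recovery,'' arXiv:1110.0279, 2011.

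\bibitem{CGV} M.~Cheraghchi, V.~Guruswami, and A.~Velingker, ``Restricted isometry of Fourier matrices and list decodability of random linear codes,'' \emph{SIAM J. Comput.}, vol.~42, 2013.

\bibitem{Dou} R.~G. Douglas, ``On majorization, factorization, and range inclusion of operators on Hilbert space,'' \emph{Proc. Amer. Math. Soc.}, vol.~17, 1966.

\bibitem{Eld} R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol.~176, 2020.

\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity}, vol.~26, 2010.

\bibitem{FKN} E.~Friedgut, G.~Kalai, and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol.~29, 2002.

\bibitem{HKCSS} A.~R. Hammons, P.~V. Kumar, A.~R. Calderbank, N.~J.~A. Sloane, and P.~Sol\'e, ``The $\Z_4$-linearity of Kerdock, Preparata, Goethals, and related codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

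\bibitem{KM} C.~K\"ummerle and D.~G. Mixon, ``Explicit restricted isometries with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475, 2026.

\bibitem{PV} Y.~Plan and R.~Vershynin, ``Dimension reduction by random hyperplane tessellations,'' \emph{Discrete Comput. Geom.}, vol.~51, 2014.

\bibitem{Tal} M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, 1995.

\bibitem{Tao} T.~Tao, \emph{Topics in Random Matrix Theory}. American Mathematical Society, 2012.

\bibitem{TaS} A.~Ta-Shma, ``Explicit, almost optimal, epsilon-balanced codes,'' in \emph{Proc. 49th ACM STOC}, 2017.

\bibitem{Uhl} U.~Uhlhorn, ``Representation of symmetry transformations in quantum mechanics,'' \emph{Ark. Fys.}, vol.~23, 1963.

\bibitem{You} P.~Youssef, ``A note on column subset selection,'' \emph{Int. Math. Res. Not.}, 2014.

\end{thebibliography}

\end{document}
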